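# A Multilevel Particle Filter with the Optimal Cost Exponent for Lévy-driven Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study filtering and normalizing constant estimation for a $d$-dimensional stochastic differential equation (SDE) driven by a Lévy process, with Lipschitz coefficient, likelihoods and test function. The multilevel particle filter of Jasra, Law and Osei reaches mean square error $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-2})$ at best, and its exponent grows without bound with the activity of the small jumps. We construct a particle filter of total cost $\mathcal O(\epsilon^{-2d/(d+2)-\delta})$, for every $\delta>0$ and whatever the activity. We also show that this exponent is optimal for each nontrivial model covered. For scalar equations with truncated stable noise the exponent is $2/3$. The result needs a regular, nondegenerate driver and, if $d\ge2$, a coefficient of bounded condition number. Without these two conditions, we obtain the same exponent for the number of function evaluations when the driver has finite variation.

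## 1 Introduction

Lévy processes are the usual way of adding jumps to a continuous-time model, and SDEs driven by them describe asset prices, insurance reserves and anomalous transport. When such a model is observed with noise at discrete times, one wants the conditional law of the current state (the filter) and the likelihood of the data (the normalizing constant). The price of a discretely monitored barrier option is a normalizing constant of the same kind. We ask how much work is needed to compute these quantities with mean square error (MSE) $\mathcal O(\epsilon^2)$.

Multilevel Monte Carlo (MLMC) is due to Heinrich [9] and Giles [8], and was adapted to Lévy-driven SDEs in [6]. Jasra, Law and Osei [12] combined that scheme with the multilevel particle filter (MLPF) of [11]. For a symmetric stable-like driver of index $\alpha$, their main theorem gives the cost exponent $\max\{2,(2+\alpha)/(2-\alpha)\}$. The loss caused by coupled resampling can be avoided by importance weighting [4, 18]. Dereich's Gaussian correction [5], applied to the numerator and denominator of the filter, gives $\max\{2,6\alpha/(4-\alpha)\}$. Recent multilevel filters for diffusions [3, 21] also aim at the exponent 2. Faster rates are known for transitions that can be simulated exactly [7] and for diffusions with smooth coefficients [14, 15, 16].

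Theorem 3.1 shows that the optimal exponent is $2d/(d+2)$, which is that of integrating a single Lipschitz function over a cube. All arithmetic is counted. The theorem drops several hypotheses of [12]: the coefficient may be unbounded, the likelihoods may vanish, and the driver may have infinite variance. It also covers Hölder and discontinuous likelihoods, each with its optimal exponent. It adds the two hypotheses named in the abstract, so it does not apply to every model of [12]. Theorem 3.2 removes both for drivers of finite variation, but there only the number of function evaluations is shown to be optimal.

We do not discretize time. Instead we write the transition kernel as a contour integral of a parametrix series, and split each kernel in the series into levels by spatial scale. Three difficulties arise.

1. Every level must be applied to $N$ particles in about $N$ operations, with error about $N^{-1/2-1/d}$.
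2. The coefficient is only Lipschitz, so the kernels are not smooth in the starting point $y$. They are smooth in the pair $(y,a(y))$, and we compress the particles in these variables.
3. The coefficient may vanish. We work locally at the scale $|a(y)|$ and restore the exact mass, so that the sampling error shrinks with this scale.

Several ingredients are borrowed. The parametrix is Levi's method; see [13] for stable-like processes and [2] for its use in simulation. Petras and Ritter [17] combined it with variance reduction to study the complexity of parabolic problems with variable drift, and Heinrich [10] gave multilevel algorithms for weakly singular integral operators. Contour quadrature follows [19], and recombination follows Litterer and Lyons [15]. Stratification, the subtraction of an interpolant and the lower bound argument go back to Bakhvalov [1].

Section 2 states the assumptions and represents the transition kernel. Section 3 gives the algorithm and the theorems. Section 4 applies them to the examples of [12]. The technical proofs are in Appendix A.

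## 2 Approximating SDEs driven by Lévy Processes

Let $X$ be a Lévy process in $\mathbb R^d$ and consider
$$dY_t=a(Y_{t-})\,dX_t,\qquad Y_0=y_0\in\mathbb R^d. \tag{1}$$
Write $P$ for the transition kernel of (1) over unit time, $|\cdot|$ for Euclidean and operator norms, and $\langle y\rangle=1+|y|$. For $\theta\in[0,1]$ put
$$[v]_\theta=\sup_{y\ne y'}\frac{|v(y)-v(y')|}{|y-y'|^\theta},\qquad \|v\|_{\mathcal A_\theta}=\sup|v|+[v]_\theta,$$
and let $\mathcal A_\theta$ be the space of measurable functions of finite norm. Thus $\mathcal A_1$ is the bounded Lipschitz class used in [12], and $\mathcal A_0$ contains all bounded measurable functions.

### 2.1 Lévy Processes

Let $(\nu,\Sigma,b)$ be the triplet of $X$, where only jumps with $|x|\le1$ are compensated.

**Assumption 2.1.** The map $a:\mathbb R^d\to\mathbb R^{d\times d}$ is Lipschitz, and $|a(y)|\,|x|\le C|a(y)x|$ for all $x,y$.

The second condition is automatic if $d=1$. In general it says that $a(y)$ is zero or has bounded condition number.

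**Assumption 2.2.** The measure $\nu$ has a density $p$ which is smooth away from the origin. If $d=1$, finitely many further *exceptional points* are allowed, at which $p$ may jump. For some $\alpha\in(0,2)$, $q>0$ and every multi-index $\beta$,
$$|\partial^\beta p(x)|\le C_\beta|x|^{-d-\alpha-|\beta|}\quad(|x|\le1),\qquad |\partial^\beta p(x)|\le C_\beta|x|^{-d-q-|\beta|}\quad(|x|>1).$$
Moreover, one of the following holds.

- (i) $\Sigma$ is positive definite. We then put $\gamma=2$.
- (ii) $\Sigma=0$; $p(x)\ge c|x|^{-d-\alpha}$ for all small $x$ in some nonempty open cone; and $b_s:=b-\int_{s<|x|\le1}x\,\nu(dx)$ is $\mathcal O(s^{1-\alpha})$ as $s\to0$. We then put $\gamma=\alpha$.

The condition on $b_s$ is automatic if $\alpha>1$. If $\alpha<1$, it says that $X$ is the sum of its jumps.

### 2.2 Representation of the Transition Kernel

Let $D=\{y:a(y)\ne0\}$. For $y\in\mathbb R^d$ and $z\in D$ define
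$$x=a(z)^{-1}(y-z),\qquad B=a(z)^{-1}a(y). \tag{2}$$
Assumption 2.1 gives $|B-I|\le C_1|x|$. Fix $c_0\in(0,1)$, small in terms of $d$ and $C_1$, and smaller than the modulus of every exceptional point. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $|x|\le c_0/2$ and to 0 for $|x|\ge c_0$.

Write $X=X'+X''$ with independent summands, where $X''$ is compound Poisson with Lévy density $(1-\chi)p$ and total rate $\bar\nu$. Define $\psi$ and the large-jump kernel $J$ by
$$\mathbb E e^{i\xi\cdot X'_t}=e^{-t(\psi(\xi)-\bar\nu)},\qquad Jv(y)=\int v(y+a(y)x)\,(1-\chi(x))p(x)\,dx .$$

Let $\lambda$ lie in a region $\mathcal S=\{|\lambda|\ge\lambda_0,\ |\arg\lambda|\le\pi/2+\omega\}$. With $\hat g=\mathcal Fg=\int e^{-i\xi\cdot x}g(x)dx$, set
$$g=\chi\,\mathcal F^{-1}\big[(\lambda+\psi)^{-1}\big],\qquad e(B,\cdot)=\mathcal F^{-1}\big[1-(\lambda+\psi(B^T\xi))\,\hat g(\xi)\big].$$
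Both are smooth away from the origin. For $y\in D$, and with $x,B$ as in (2), put
$$Qv(y)=\int_{D\setminus\{y\}}\frac{g(x)\,v(z)}{|\det a(z)|}\,dz,\qquad Ev(y)=\int_{D\setminus\{y\}}\frac{e(B,x)\,v(z)}{|\det a(z)|}\,dz .$$
Here $Q$ is a localized resolvent with frozen coefficient, and $E$ is its defect. Finally, let
$$U=\sum_{k\ge0}QE^k\ \text{ on }D,\qquad Uv=\frac{v}{\lambda+\bar\nu}\ \text{ off }D,\qquad R_\lambda=\sum_{k\ge0}(UJ)^kU. \tag{3}$$

Fix $\theta\in[0,1)$ with $\theta<q$, and put
$$\sigma=\tfrac12\min\{\gamma,1-\theta\},\qquad \kappa=|\lambda|^{-\sigma/\gamma}.$$

**Proposition 2.1.** *Assume 2.1 and 2.2. For suitable $\omega,\lambda_0>0$ and all $\lambda\in\mathcal S$, the series (3) converge and $U1=(\lambda+\bar\nu)^{-1}$. As operators on $\mathcal A_\theta$, $U$ has norm at most $C\kappa$, and $J$ and $P$ are bounded. For every large real $\lambda_1$,*
$$P=\frac1{2\pi i}\int_\Gamma e^\lambda R_\lambda\,d\lambda, \tag{4}$$
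*where $\Gamma$, oriented upwards, consists of the two rays leaving $\lambda_1$ at angles $\pm(\pi/2+\omega/2)$.*

### 2.3 Multilevel Decomposition

Take a smooth radial $\phi$, supported in $1/2\le|x|\le2$, with $\sum_{t\in2^{\mathbb Z}}\phi(x/t)=1$ for $x\neq0$. *Level $t$* of $Q$ or $E$ is obtained by multiplying its kernel by $\phi(x/t)$. Only $t\le6c_0$ occur.

For $J$, use a smooth partition of unity which is dyadic towards infinity and towards each exceptional point. It splits $(1-\chi)p$ into pieces $p_t$, boundedly many for each $t\in2^{\mathbb Z}$. Each piece is supported in $|x-x_0|\le4t$, where $x_0$ is the origin or an exceptional point, and satisfies
$$|\partial^\beta p_t|\le C_\beta\,w_t\,t^{-d-|\beta|},\qquad w_t=\min\{t,t^{-q}\}.$$

With $x_0=0$ for $Q$ and $E$, every level has the form
$$K_tv(y)=\int_{[-4,4]^d}h_y(u)\,v(z_y(u))\,du,\qquad z_y(u)=y+a(y)(x_0+tu).$$
Table 1 lists $h_y$ and a function $\bar h$ that will serve as a control variate. There $B=a(z_y(u))^{-1}a(y)$. The bounds for $Q$ and $E$ are proved in Lemma A.2.

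| Kernel | $h_y(u)$ | $\bar h(u)$ | $\lVert\bar h\rVert_{\mathcal A_1}$ | $\lVert h_y-\bar h\rVert_{\mathcal A_1}$ |
|---|---|---|---|---|
| $Q$ | $t^d\det(B)\,g(-tBu)\phi(Bu)$ | $t^dg(-tu)\phi(u)$ | $\le C\kappa t^\sigma$ | $\le C\kappa t^{1+\sigma}$ |
| $E$ | $t^d\det(B)\,e(B,-tBu)\phi(Bu)$ | $0$ | $0$ | $\le C\kappa t^{1-\sigma}$ |
| $J$ | $t^dp_t(x_0+tu)$ | $t^dp_t(x_0+tu)$ | $\le Cw_t$ | $0$ |

*Table 1: The levels of the three kernels.*

## 3 Multilevel Particle Filter for Lévy-driven SDEs

### 3.1 Filtering and Normalizing Constant Estimation

Let $G_i$ be the likelihood of the observation at time $i$. For a fixed horizon $n\ge1$, the targets are
$$\zeta_n(f)=\mathbb E\Big[f(Y_n)\prod_{i=1}^nG_i(Y_i)\Big],\qquad \eta_n(f)=\frac{\zeta_n(f)}{\zeta_n(1)}.$$

**Assumption 3.1.** For some $r\in[0,1]$ with $r\le q$, the functions $G_1,\dots,G_n$ are nonnegative and belong to $\mathcal A_r$. Also $\zeta_n(1)>0$.

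We use the real number model of computation. One unit of cost is charged for an arithmetic operation, comparison, integer part, elementary function or uniform random number, and for one value of $a$, $p$, $G_i$ or $f$. No precomputation is free.

### 3.2 Particle Operations

Take $\theta\in(0,r)$ if $r>0$, and $\theta=0$ if $r=0$. Given a particle budget $N$ and a small $\tau>0$, put
$$H=N^\tau,\qquad k_*=\lceil\log_2H\rceil,\qquad A=2/\min\{\sigma,q-\theta\}.$$

A *cloud* is a finite sum $\mu=\sum m_y\delta_y$ with complex weights. Write $\#\mu$ for its number of atoms, and
$$|\mu|=\sum|m_y|,\qquad \|\mu\|=\sum|m_y|\langle y\rangle^\theta .$$
We use two operations. Each acts cell by cell on a partition of space, and separately on the positive and negative parts of $\operatorname{Re}\mu$ and $\operatorname{Im}\mu$. Each keeps a subset of the atoms and at most doubles $|\mu|$.

*Recombination* keeps boundedly many atoms per cell. It preserves the integrals over the cell of all polynomials in $(y,a(y))$ of degree at most $\lceil(A+2)/\tau\rceil$. This is done by Carathéodory elimination, at bounded cost per atom removed [15, Section 2].

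*Resampling* replaces each of the four parts of the restriction $\mu_c$ to a cell $c$ by $S_c$ independent draws from it, with equal weights and the same mass. It is unbiased, and its variance on a function $v$ is at most
$$C\sum_c|\mu_c|^2(\operatorname{osc}_cv)^2/S_c, \tag{5}$$
where the oscillation is taken over the atoms in $c$.

### 3.3 Multilevel Particle Filter

**Algorithm 1: Multilevel move of $\mu$ by $K\in\{Q,E,J\}$, with budget $M$.**

For each level with $N^{-A}\le t\le N^A$, put $\bar t=\min\{t,1\}$ and do the following.

1. Recombine $\mu$ in cubes of side $\bar tH^{-2}$, obtaining $\sum m_y\delta_y$.
2. For each atom $y$, let $S_y$ be the least $d$-th power of an integer with $S_y\ge M\bar t^{\,d}+M|m_y|/|\mu|$. Cut $[-4,4]^d$ into $S_y$ equal cubes and draw an independent uniform point $u_j$ in each.
3. Replace $\delta_y$ by
$$\frac{8^d}{S_y}\sum_j\big(h_y(u_j)\,\delta_{z_y(u_j)}-\bar h(u_j)\,\delta_{z_y(0)}\big)+\Big(\int\bar h\Big)\delta_{z_y(0)}.$$

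Return the sum over the levels.

**Algorithm 2: Move of $\mu$ by $K\in\{U,J\}$.** In both cases $K1$ is a known constant.

1. Multiply the weight of each atom outside $D$ by $K1$.
2. Group the other atoms by $\ell=2^{\lfloor\log_2|a(y)|\rfloor}$ and by the dyadic cube of side $\ell$ containing $y$. In each group $\mu_I$ choose an atom $y_*$, and set
$$M=\big\lceil N(\ell/\langle y_*\rangle)^d+N\|\mu_I\|/\|\mu\|\big\rceil .$$
3. Treat the groups independently, each in the *local coordinates* $(y-y_*)/\ell$, with coefficient $a/\ell$.
   - For $J$, run Algorithm 1 once.
   - For $U$, run it with $Q$ and then $k_*$ times in succession with $E$, and add the $k_*+1$ results. After each move, resample the current cloud $\mu'$ in cubes of side $M^{-1/d}$, with $S_c=\lceil M|\mu'_c|/|\mu'|\rceil$.
4. For each group, add an atom at $y_*$ which makes the total mass of its output equal to $\mu_I(1)\,K1$.
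5. Let $\mu'$ be the sum of all outputs, in the original coordinates. Cut each shell $2^i\le\langle y\rangle<2^{i+1}$ by a grid of mesh $2^iN^{-1/d}$, and resample with $S_c=\lceil N\|\mu'_c\|/\|\mu'\|\rceil$.

Choose $\lambda_1$ so large that, on $\Gamma$, the contraction factors of the form $C\kappa$ in the appendix are at most $2^{-2/\tau}$. This choice does not depend on $N$. Keep a part of $\Gamma$ of length $C\log N$, cut it into segments of length at most $1/H$, and use on each an interpolatory rule of degree $\lceil3/\tau\rceil$. This replaces (4) by a finite sum $\sum_\lambda c_\lambda R_\lambda$.

**Algorithm 3: Multilevel particle filter.** Set $\zeta_0^N=\delta_{y_0}$. For $i=1,\dots,n$:

1. For each node $\lambda$, start from $\zeta^N_{i-1}$ and run Algorithm 2 successively with $U,J,U,\dots,J,U$, using $U$ exactly $k_*+1$ times. Let $\mu_\lambda$ be the sum of the outputs of the $U$ steps.
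2. Set $\zeta_i^N(dy)=G_i(y)\sum_\lambda c_\lambda\mu_\lambda(dy)$.

For $\|f\|_{\mathcal A_r}\le1$, let $\eta_n^N(f)$ be $\operatorname{Re}\zeta_n^N(f)/\operatorname{Re}\zeta_n^N(1)$ clipped to $[-1,1]$, and zero if the denominator vanishes. The particles do not depend on $f$.

#### 3.3.1 Theoretical Results

**Theorem 3.1.** *Assume 2.1, 2.2 and 3.1.*

*(i) For every $\delta>0$ there are $\theta,\tau$ and $C<\infty$ such that, for each $\epsilon\in(0,1)$, a suitable $N$ gives*
$$\sup_{\|f\|_{\mathcal A_r}\le1}\Big\{\mathbb E|\eta_n^N(f)-\eta_n(f)|^2+\mathbb E|\zeta_n^N(f)-\zeta_n(f)|^2\Big\}\le C\epsilon^2,$$
*at a total cost which is, in every run, at most*
$$C\,\epsilon^{-\frac{2d}{d+2r}-\delta}.$$

*(ii) Suppose $a(y_0)\ne0$. Consider any randomized algorithm which knows the model, learns $f$ through its values, and estimates $\eta_n(f)$ with MSE at most $\epsilon^2$ whenever $\|f\|_{\mathcal A_r}\le1$. If $\epsilon$ is small, then for some such $f$ it makes at least $c\,\epsilon^{-2d/(d+2r)}$ evaluations in expectation.*

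*Proof.* Let $\Delta=\zeta_n^N-\zeta_n$. By Proposition A.7, $\Delta(f)$ has $L^2$ norm at most $CN^{c_d\tau-1/2-\theta/d}$ and the cost is at most $CN^{1+c_d\tau}$, where $c_d$ depends only on $d$. Take $N$ to be a large multiple of $\epsilon^{-2d/(d+2r)-\delta/2}$, then $\theta$ close to $r$ and $\tau$ small. This proves (i) for $\zeta_n$. Considering separately whether or not $|\Delta(1)|\le\zeta_n(1)/2$ gives
$$|\eta_n^N(f)-\eta_n(f)|\le4\big(|\Delta(f)|+|\Delta(1)|\big)/\zeta_n(1),$$
which completes (i). Part (ii) is Lemma A.8. ∎

The second result uses neither Assumption 2.1 nor 2.2. Its algorithm accesses $\nu$ as [12] does, through the mass, the mean and samples of its restriction to the complement of a ball.

**Theorem 3.2.** *Let $a:\mathbb R^d\to\mathbb R^{d\times d'}$, $G_i\ge0$ and $f$ be bounded and Lipschitz, with $\zeta_n(1)>0$. Let $X$ be any square integrable Lévy process of finite variation in $\mathbb R^{d'}$. Then $\eta_n(f)$ and $\zeta_n(f)$ can be estimated with MSE $\mathcal O(\epsilon^2)$ using, in expectation, $\mathcal O(\epsilon^{-2d/(d+2)}\log^2\epsilon)$ values of $a,G_i,f$ and $\mathcal O(\epsilon^{-2}\log^2\epsilon)$ other operations.*

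The proof is at the end of Appendix A. By Theorem 3.1(ii), the number of values is optimal over this class up to the logarithmic factor.

## 4 Examples

The results are asymptotic. The constant in Theorem 3.1 depends on $n$ and on the model, and grows quickly as $\delta\to0$. We report no simulations.

### 4.1 Partially Observed Data

The experiments in [12] use $d=1$, $a(y)=y$, $\Sigma=b=0$ and $p(x)=|x|^{-1-\alpha}\mathbf 1_{\{|x|\le1\}}$, with $\alpha=1/2$. Their Gaussian likelihood is not bounded below and their coefficient is unbounded, so the model falls outside the theorem of [12]. It satisfies our assumptions with $r=1$, for every $\alpha\in(0,2)$ and indeed for every Lipschitz $a$. Table 2 compares the exponents for this driver under the hypotheses common to all three results.

| Method | Cost exponent | $\alpha=1/2$ | $\alpha=1$ | $\alpha=3/2$ |
|---|---|---|---|---|
| MLPF [12] | $\max\{2,\frac{2+\alpha}{2-\alpha}\}$ | 2 | 3 | 7 |
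| MLMC [5, 6] | $\max\{2,\frac{6\alpha}{4-\alpha}\}$ | 2 | 2 | 18/5 |
| Theorem 3.1 (optimal) | $2/3$ | 2/3 | 2/3 | 2/3 |

*Table 2: Exponents for the scalar truncated stable driver.*

Assumption 2.2 also covers the Merton and Kou jump diffusions, and the isotropic stable processes with $q=\alpha$.

### 4.2 Barrier Option

For a discretely monitored knock-out call, each $G_i$ is the indicator of a bounded interval and $f$ is the payoff restricted to that interval. These functions are not Lipschitz, so the theorem of [12] does not apply. Theorem 3.1 with $r=0$ gives cost $\mathcal O(\epsilon^{-2-\delta})$ for every $\alpha\in(0,2)$.

## Appendix A: Theoretical results

Assumptions 2.1, 2.2 and 3.1 are in force until the proof of Theorem 3.2. In bounds of the form $C\kappa$, the constant does not depend on $\lambda$, $\lambda_1$ or $N$. Passing to local coordinates preserves the form of $Q,E,J$ and the constants in Assumption 2.1.

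**Lemma A.1.** *We have $|\partial^\beta\psi(\xi)|\le C_\beta\langle\xi\rangle^{\gamma-|\beta|}$. There are $\omega,\lambda_0,c>0$ such that $|\lambda+\psi(\xi)|\ge c(|\lambda|+\langle\xi\rangle^\gamma)$ for all $\lambda\in\mathcal S$ and all $\xi$.*

*Proof.* The function $\psi$ is smooth because $X'$ has bounded jumps. For $s\le c_0/2$, put $\tilde p(x)=s^{d+\gamma}(\chi p)(sx)$. Then
$$s^\gamma\psi(\xi/s)=s^\gamma\bar\nu+\tfrac12s^{\gamma-2}\xi\cdot\Sigma\xi-is^{\gamma-1}b_s\cdot\xi+\int\big(1-e^{i\xi\cdot x}+i\xi\cdot x\,\mathbf 1_{\{|x|\le1\}}\big)\tilde p(x)\,dx .$$
Uniformly in $s$, the first three coefficients are bounded and $|\partial^\beta\tilde p|\le C_\beta|x|^{-d-\alpha-|\beta|}$.

Split $\tilde p$ by a smooth cutoff equal to 1 on the unit ball. The inner integral may be differentiated under the integral sign, since $\alpha<2$. The outer one is a bounded constant minus a Fourier transform, whose derivatives are bounded on $1\le|\xi|\le2$ by repeated integration by parts. Hence all derivatives of the left side are bounded on this annulus, uniformly in $s$. This gives the first claim.

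For large $\xi$ we have $\operatorname{Re}\psi(\xi)\ge c|\xi|^\gamma$. This is clear in case (i). In case (ii), integrate $1-\cos(\xi\cdot x)\ge(\xi\cdot x)^2/3$ over the part of the cone where $|x|\le1/|\xi|$. So for large $\xi$ we have $|\arg\psi|\le\pi/2-2\omega$ with some $\omega>0$, and the angle between $\lambda$ and $\psi$ is at most $\pi-\omega$. For the remaining $\xi$, take $\lambda_0$ large. ∎

Let $\varphi_s$ be a standard mollifier supported in $|x|\le s$, where $s\le c_0/2$.

**Lemma A.2.** *For $\lambda\in\mathcal S$, $x\ne0$ and $|B-I|\le1/2$,*
$$\begin{aligned}
|\partial_x^\beta g(x)|&\le C\kappa\,|x|^{\sigma-d-|\beta|},\\
|\partial_x^\beta e(B,x)|&\le C\kappa\,(|x|+|B-I|)\,|x|^{-\sigma-d-|\beta|},\\
|\partial_B^{\beta'}\partial_x^\beta e(B,x)|&\le C\kappa\,|x|^{-\sigma-d-|\beta|}.
\end{aligned}\tag{6}$$
*When $x$ and $B$ are given by (2), both kernels vanish unless $|x|\le3c_0$. These statements remain true, uniformly in $s$, after convolution in $x$ with $\varphi_s$. The bounds in Table 1 hold.*

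*Proof.* Put $m=(\lambda+\psi)^{-1}$ and $W=|\lambda|+\langle\xi\rangle^\gamma$. Lemma A.1 gives $|m|\le C/W$ and, for $\beta\ne0$, $|\partial^\beta m|\le C\langle\xi\rangle^{\gamma-|\beta|}/W^2$. The function $\hat g$ is the convolution of $m$ with a Schwartz function of integral 1. A shift of $\xi$ by $\xi'$ changes $\langle\xi\rangle$ and $W$ by factors of at most $\langle\xi'\rangle^2$. The mean value theorem therefore gives
$$|\partial^\beta(\hat g-m)|\le C\langle\xi\rangle^{\gamma-1-|\beta|}/W^2 .$$
Next,
$$\hat e(B,\xi)=(\lambda+\psi(\xi))(m-\hat g)+\big(\psi(\xi)-\psi(B^T\xi)\big)\hat g. \tag{7}$$

Say that a function has *order $j$ and size $L$* if its derivatives are bounded by $C_\beta L\langle\xi\rangle^{j-|\beta|}$. We have $1/W\le\kappa\langle\xi\rangle^{-\sigma}$ and $\langle\xi\rangle^\gamma/W\le\kappa\langle\xi\rangle^\sigma$. Consequently:

- $\hat g$ has order $-\sigma$ and size $\kappa$;
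- the first term of (7) has order $\sigma-1$ and size $\kappa$;
- the second has order $\sigma$ and size $\kappa|B-I|$, and its $B$-derivatives have order $\sigma$ and size $\kappa$.

If a function has order $j>-d$ and size $L$, then off the origin its inverse Fourier transform is smooth, with derivatives bounded by $C_\beta L|x|^{-d-j-|\beta|}$ [20, Chapter VI, §4]. This gives (6) for bounded $x$, which suffices since the kernels have bounded support. Multiplication by $\hat\varphi_s$ preserves order and size, uniformly in $s$.

The jumps of $X'$ are at most $c_0$. So for any $B$, the support of $e(B,\cdot)*\varphi_s$ lies in $|x|\le s+c_0(1+|B|)$. Together with $|B|\le1+C_1|x|$, this forces $|x|\le3c_0$.

In Table 1, the function $u\mapsto B-I$ has $\mathcal A_1$ norm at most $Ct$, and $|tBu|$ is comparable to $t$ on the support of $\phi(Bu)$. The stated bounds follow from (6) and the chain rule. ∎

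In coordinates for which $1\le|a(0)|\le2$, define
$$\|v\|_*=\sup_{y\in D}\ \langle y\rangle^{-\theta}\Big\{|v(y)|+|a(y)|^\theta\sup_{0<|y'-y|\le c_0|a(y)|}\frac{|v(y')-v(y)|}{|y'-y|^\theta}\Big\}.$$
Since $|a(y)|\le C\langle y\rangle$, we have $\|v-v(0)\|_*\le C[v]_\theta$.

**Lemma A.3.** *The operators $Q$ and $E$ have norm at most $C\kappa$, both for the supremum norm and for $\|\cdot\|_*$.*

*Proof.* Fix $y\in D$ and $y'$ with $|y'-y|\le c_0|a(y)|$. The kernels started at these points charge only points $z$ with $|z-y|\le Cc_0|a(y)|$. For these, $|a(z)|$ is comparable to $|a(y)|$ and $\langle z\rangle\le C\langle y\rangle$. It therefore suffices to prove unweighted local bounds, after rescaling so that $|a(y)|=1$.

By (6), the kernel of $E$ is at most $C\kappa|y-z|^{1-\sigma-d}$, and its local Lipschitz constant in $y$ is at most $C\kappa|y-z|^{-\sigma-d}$. The first bound is integrable. Splitting at $|y-z|=2|y-y'|$ gives
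$$\int|E(y,z)-E(y',z)|\,dz\le C\kappa|y-y'|^{1-\sigma},$$
and $1-\sigma\ge\theta$.

For $Q$, write
$$Qv(y)=\int\frac{g(-a(y+u)^{-1}u)}{|\det a(y+u)|}\,v(y+u)\,du .$$
The fraction and its Lipschitz constant in $y$ are both at most $C\kappa|u|^{\sigma-d}$, which is locally integrable. ∎

*Proof of Proposition 2.1.* By Lemma A.3, for large $\lambda_0$ the series (3) converge in total variation, with norms at most $C\kappa$. By dominated convergence they are holomorphic in $\lambda$.

Let $Y'$ solve (1) with driver $X'$, starting from $y\in D$. Until it leaves the ball of radius $c_0|a(y)|$ about $y$, its coefficient is at most $2|a(y)|$. By Doob's inequality, it leaves before time $t\le1$ with probability at most $Ct$, uniformly in $y$. At the exit it is still in $D$, because the jumps are at most $c_0$. The successive exit times therefore tend to infinity, and $Y'$ never leaves $D$.

For real $\lambda\ge\lambda_0$, let $U'v(y)=\int_0^\infty e^{-(\lambda+\bar\nu)t}\,\mathbb E_yv(Y'_t)\,dt$. This is the resolvent of $Y'$ killed at rate $\bar\nu$, whose generator $\mathcal L$ has symbol $-\psi(a(y)^T\xi)$. Let $v$ be continuous with compact support in $D$, and define $u_s$ as $Qv$ with $g*\varphi_s$ in place of $g$. Then $u_s$ is smooth with compact support, and by the definition of $e$,
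$$(\lambda-\mathcal L)u_s(y)=\int\big[\varphi_s(x)-(e(B,\cdot)*\varphi_s)(x)\big]\frac{v(z)}{|\det a(z)|}\,dz .$$
By Lemma A.2, as $s\to0$ the right side converges boundedly to $v-Ev$, and $u_s\to Qv$. Dynkin's formula $u_s=U'(\lambda-\mathcal L)u_s$ gives $Q=U'(I-E)$ as kernels on $D$. Hence $U'=U$ on $D$. The same holds off $D$, where $Y'$ is constant. In particular $U1=(\lambda+\bar\nu)^{-1}$, and this extends to $\mathcal S$ by analytic continuation.

Now take $y\in D$ and apply Lemma A.3 to $v-v(y)$, in local coordinates centred at $y$. This gives
$$\Big|Uv(y)-\frac{v(y)}{\lambda+\bar\nu}\Big|\le C\kappa|a(y)|^\theta[v]_\theta,\qquad |Uv(y')-Uv(y)|\le C\kappa|y'-y|^\theta[v]_\theta,$$
the second for $|y'-y|\le c_0|a(y)|$. The left side of the first inequality vanishes off $D$. So the first inequality handles all pairs with $|y'-y|>c_0\max\{|a(y)|,|a(y')|\}$, and $U$ has norm at most $C\kappa$ on $\mathcal A_\theta$. Also
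$$[Jv]_\theta\le C[v]_\theta\int\langle x\rangle^\theta(1-\chi)p\,dx,$$
and the integral is finite because $\theta<q$.

Conditioning on the jump times of $X''$ shows that, for large real $\lambda$, $R_\lambda v(y)$ is the Laplace transform of $t\mapsto\mathbb E_yv(Y_t)$. Since $|R_\lambda v|\le C|\lambda|^{-\sigma/\gamma}\sup|v|$ on $\mathcal S$, Fubini's theorem and Cauchy's formula show that
$$t\mapsto\frac1{2\pi i}\int_\Gamma e^{\lambda t}R_\lambda v(y)\,d\lambda$$
has the same transform. For bounded continuous $v$ both functions are right continuous on $(0,\infty)$, so they agree at $t=1$. This proves (4) as an identity of kernels. Boundedness of $P$ on $\mathcal A_\theta$ follows. ∎

From now on $N$ is large. We write $\mathsf a\lesssim\mathsf b$ if $\mathsf a\le CH^{c_d}\mathsf b$, where $C$ does not depend on $N$ and $c_d$ depends only on $d$. Powers of $\log N$, including those from sorting atoms into cells, are $\lesssim1$.

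**Lemma A.4.** *For any fixed $A'$, the numbers $\bar\nu$, $h_y(u)$ and $\int\bar h$ needed by the algorithms can each be computed to accuracy $N^{-A'}$ at cost $\lesssim1$.*

*Proof.* Consider an integrand supported in a fixed cube whose derivatives of each order $k$ are $\mathcal O(N^CH^k)$, with $C$ independent of $k$. By Poisson summation, the trapezoidal rule of mesh $H^{-2}$ has error $\mathcal O(N^CH^{-k})$ for all large $k$. So $\mathcal O(H^{2d})$ nodes give every polynomial accuracy in $N$. Each quantity below reduces, after rescaling, to $\mathcal O(\log N)$ such integrals.

- For $\psi(\xi)$ with $|\xi|\le N^C$, split the Lévy integral into smooth dyadic shells $|x|\asymp s$. Shells below a large negative power of $N$ may be dropped, since $\alpha<2$. If $s|\xi|>H$, the oscillatory term may be dropped, by integration by parts.
- For $\hat g(\xi)$, restrict the convolution smoothly to the arguments of $\hat\chi$ of modulus $\mathcal O(H)$. Compute $\hat\chi$ by the same rule.
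- For $g(x)$ and $e(B,x)$ with $|x|\ge N^{-A}/2$, split the Fourier integral dyadically. Drop the shells with $|x||\xi|>H$, again by integration by parts.
- The integral $\int\bar h$ already has the required form. Summing it over the levels of $J$ in a polynomial range of $t$ gives $\bar\nu$.

These computations are nested to bounded depth. Errors are amplified by at most a power of $N$ at each stage, which is offset by computing the inner quantities more accurately. ∎

We compute these numbers to accuracy $N^{-A-3}$. By Table 1, the resulting changes are almost surely smaller than the bias and norm bounds below. We therefore treat the numbers as exact.

In local coordinates put
$$\Omega_k=\{y:\ |y|\le\sqrt d+2^{k+1},\ \ 2^{-k}\le|a(y)|\le2^{k+1}\}.$$
Every group starts in $\Omega_0$. As $c_0$ is small, a move by $Q$ or $E$ takes $\Omega_k$ into $\Omega_{k+1}$. Since $2^{k_*}\le2H$, the bound $\|v\|_*\le1$ implies that the restriction of $v$ to $\Omega_{k_*+2}$ has $\mathcal A_\theta$ norm $\lesssim1$.

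**Lemma A.5.** *Let $1\le M\le CN$. In local coordinates, suppose that either*

- *$K\in\{Q,E\}$, $\mu$ is carried by $\Omega_{k_*}$, and $\|v\|_*\le1$; or*
- *$K=J$, $\mu$ is carried by $\Omega_0$, $v(0)=0$ and $[v]_\theta\le1$.*

*Then Algorithm 1 has cost $\lesssim M+\#\mu$, and its output $\mu'$ satisfies*
$$|\mathbb E\mu'(v)-\mu Kv|\lesssim N^{-2}|\mu|,\qquad \|\mu'(v)-\mu Kv\|_{L^2}\lesssim M^{-1/2-\theta/d}|\mu|. \tag{8}$$
*For $Q$ and $E$ we also have $|\mu'|\le C\kappa|\mu|$. These bounds persist after the resampling in step 3 of Algorithm 2, which leaves $\lesssim M$ atoms.*

*Proof.* By Table 1 and the choice of $A$, the omitted levels contribute $\lesssim N^{-2}|\mu|$. There are $\mathcal O(\log N)$ other levels, so it suffices to treat one.

*Recombination.* Write $K_tv(y)=V(y,a(y))$, where $V(y,\mathsf A)$ is an integral over $z$ of $v(z)$ against a kernel. For $E$ the kernel is
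$$|\det a(z)|^{-1}\,e(a(z)^{-1}\mathsf A,x)\,\phi(x/t),\qquad x=a(z)^{-1}(y-z).$$
For $Q$, replace $e$ by $g(x)$. For $J$ it is $|\det\mathsf A|^{-1}p_t(\mathsf A^{-1}(z-y))$.

Differentiation in $(y,\mathsf A)$ never falls on $a(z)$ or $v(z)$. By (6) and the bounds on $p_t$, the derivatives of $V$ of order $k$ are at most $C_kH^{c_d}N^A(H/\bar t)^k$ within distance $C\bar tH^{-2}$ of each point $(y,a(y))$ with $y$ an atom. As $a$ is Lipschitz, the points $(y,a(y))$ from one cell lie within this distance of each other. Recombination integrates the Taylor polynomial of $V$ exactly. Taking $k=\lceil(A+2)/\tau\rceil$, its error is $\lesssim N^AH^{-k}|\mu|\le N^{-2}|\mu|$.

*Stratification.* Step 3 is unbiased for $K_tv(y)$. Its random part is the stratified rule for
$$\Phi(u)=(h_y-\bar h)(u)\,v(z_y(u))+\bar h(u)\big(v(z_y(u))-v(z_y(0))\big).$$
We have $[v\circ z_y]_\theta\lesssim t^\theta$. Table 1, together with $1-\sigma\ge\theta$ and $w_tt^\theta\le\bar t^{\,\theta}$, gives $[\Phi]_\theta\lesssim\bar t^{\,\theta}$. So the variance for one atom is $\lesssim\bar t^{\,2\theta}S_y^{-1-2\theta/d}$. By independence, the total variance is
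$$\lesssim\sum_y|m_y|^2\,\bar t^{\,2\theta}\,\frac{|\mu|}{M|m_y|}\,(M\bar t^{\,d})^{-2\theta/d}\le2|\mu|^2M^{-1-2\theta/d}.$$
This proves (8), since $N^{-2}\le CM^{-1/2-\theta/d}$.

*Cost and mass.* Recombination leaves $\lesssim\min\{\#\mu,\bar t^{-d}\}$ atoms, so $\sum_yS_y\lesssim\#\mu+M$. Lemma A.4 gives the cost. Summing the bounds of Table 1 over the levels gives $|\mu'|\le C\kappa|\mu|$.

Finally, $\Omega_{k_*+1}$ meets $\lesssim M$ cubes of side $M^{-1/d}$, and in each of them the oscillation of $v$ is $\lesssim M^{-\theta/d}$. The last assertion follows from (5). ∎

A call of Algorithm 2 increases the largest value of $\log\langle y\rangle$ by $\mathcal O(\log N)$, and Algorithm 3 makes $\mathcal O(\log N)$ calls in succession. Hence all its clouds lie in the first $\mathcal O(\log^2N)$ shells. We consider only such clouds.

**Lemma A.6.** *Algorithm 2 has cost $\lesssim N+\#\mu$. Its output $\mu'$ has $\mathcal O(N\log^2N)$ atoms, and*
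$$\|\mu'(v)-\mu Kv\|_{L^2}\lesssim N^{-1/2-\theta/d}\,\|\mu\|\,\|v\|_{\mathcal A_\theta}.$$
*Moreover $\|\mu'\|\le C\kappa\|\mu\|$ for $K=U$, and $\|\mu'\|\le C\|\mu\|$ for $K=J$.*

*Proof.* Let $\|v\|_{\mathcal A_\theta}\le1$. Step 1 is exact. Within a group, $\ell\le C\langle y\rangle$ for every atom. So the values $\langle y\rangle$ in the group are comparable, and $M\le CN$.

*One group.* After step 4, the error on constants is zero. The error on $v$ is therefore $\ell^\theta$ times the error, in local coordinates, on
$$\tilde v(y)=\ell^{-\theta}\big(v(y_*+\ell y)-v(y_*)\big).$$
This function vanishes at the added atom, and satisfies $[\tilde v]_\theta\le1$ and $\|\tilde v\|_*\le C$.

For $J$, Lemma A.5 applies directly. For $U$, call the successive clouds $\mu_0,\dots,\mu_{k_*}$. Then $|\mu_k|\le(C\kappa)^{k+1}|\mu_I|$, and
$$\mu_k(\tilde v)-\mu_IQE^k\tilde v=(\mu_0-\mu_IQ)(E^k\tilde v)+\sum_{j=1}^k(\mu_j-\mu_{j-1}E)(E^{k-j}\tilde v).$$
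By Lemma A.3 the test functions are bounded in $\|\cdot\|_*$. So (8) applies to each term, conditionally on the preceding cloud. The terms of (3) with $k>k_*$ contribute at most $C2^{-2k_*/\tau}|\mu_I|\le CN^{-2}|\mu_I|$.

In both cases the error of the group on $v$ has mean $\lesssim N^{-2}\ell^\theta|\mu_I|\lesssim N^{-2}\|\mu_I\|$. Its variance is
$$\lesssim\ell^{2\theta}|\mu_I|^2M^{-1-2\theta/d}\lesssim\|\mu_I\|\,\|\mu\|\,N^{-1-2\theta/d}.$$
The last step uses $\ell M^{-1/d}\le\langle y_*\rangle N^{-1/d}$ and $M\ge N\|\mu_I\|/\|\mu\|$.

*All groups.* The groups are independent, so their variances add. Summing the means and the variances gives the required error bound before step 5.

For $U$, the atoms of $\mu_k$ satisfy $\langle y\rangle\le C2^k\langle y_*\rangle$ in the original coordinates. Summing over $k$ bounds the weighted norm of the group's output by $C\kappa\|\mu_I\|$. For $J$ the bound is $C\|\mu_I\|$, since $\sum_tw_t(1+t)^\theta<\infty$. Steps 4 and 5 preserve these bounds up to constants.

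In a cell of step 5, the oscillation of $v$ is at most $C\langle y\rangle^\theta N^{-\theta/d}$. By (5), this step adds variance at most $C\|\mu\|^2N^{-1-2\theta/d}$. Each shell has $\mathcal O(N)$ cells, which gives the number of atoms.

*Cost.* For a given shell and a given $\ell$, the cubes of the groups are disjoint, so $\sum(\ell/\langle y_*\rangle)^d\le C$. In each shell only $\mathcal O(\log N)$ values of $\ell$ can satisfy $N(\ell/\langle y_*\rangle)^d\ge1$. There are at most $\#\mu$ groups. Hence $\sum_IM\lesssim N+\#\mu$, and Lemma A.5 gives the cost. ∎

**Proposition A.7.** *Algorithm 3 has cost $\lesssim N$, and*
$$\|\zeta_n^N(f)-\zeta_n(f)\|_{L^2}\lesssim N^{-1/2-\theta/d}\|f\|_{\mathcal A_\theta}.$$

*Proof.* The kernel $R_\lambda$ is holomorphic and bounded in a fixed neighbourhood of $\Gamma$, and $e^\lambda$ decays exponentially along $\Gamma$. By Cauchy's estimates, the contour rule has error at most $CN^{-2}\sup|v|$ on a function $v$. It has $\lesssim1$ nodes, and $\sum|c_\lambda|\le C$. Truncating the series for $R_\lambda$ at $k_*$ adds an error of the same order.

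By Lemma A.6, the weighted norms of all clouds are bounded almost surely. By Proposition 2.1, the alternating products of $U$ and $J$ are uniformly bounded on $\mathcal A_\theta$. Telescope over the $2k_*+1$ calls of Algorithm 2, as in the previous proof, and apply Lemma A.6 conditionally to each. This gives
$$\Big\|\sum_\lambda c_\lambda\mu_\lambda(v)-\zeta_{i-1}^N(Pv)\Big\|_{L^2}\lesssim N^{-1/2-\theta/d}\|v\|_{\mathcal A_\theta}. \tag{9}$$

Put $f_n=f$ and $f_{i-1}=P(G_if_i)$. These functions have $\mathcal A_\theta$ norms at most $C\|f\|_{\mathcal A_\theta}$, and
$$\zeta_n^N(f)-\zeta_n(f)=\sum_{i=1}^n\big(\zeta_i^N(f_i)-\zeta_{i-1}^N(f_{i-1})\big).$$
Apply (9) with $v=G_if_i$. There are $\lesssim1$ calls of Algorithm 2, each on $\lesssim N$ atoms, so the cost is $\lesssim N$. ∎

**Lemma A.8.** *Theorem 3.1(ii) holds.*

*Proof.* From a point of $D$, the kernels $U$ and $J$ are absolutely continuous. From any other point they are multiples of the point mass there. They therefore preserve absolute continuity. Since $y_0\in D$, (3) and (4) show that $\eta_n$ has a density $\pi$.

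Let $\varphi\ge0$ be smooth, with integral 1 and support in the open unit cube. For $j\in\mathbb Z^d$ put $\varphi_j(y)=\varphi(y/s-j)$. The step function equal to $s^{-d}\eta_n(\varphi_j)$ on the $j$-th cube of side $s$ converges to $\pi$ in $L^1$ as $s\to0$. So for small $s$ there are $m\ge cs^{-d}$ indices with $\eta_n(\varphi_j)\ge cs^d$.

Take $f=c's^r\sum_j\varsigma_j\varphi_j$ over these indices, with independent fair signs $\varsigma_j$. For small $c'$ we have $\|f\|_{\mathcal A_r}\le1$. Each evaluation reveals at most one sign. Given the algorithm's random numbers and the values it has seen, the unrevealed signs are still independent and fair. If it makes at most $m/2$ evaluations on average, its average MSE is thus at least
$$\frac m2\,(cc's^{r+d})^2\ge c''s^{2r+d}.$$
Choose $s$ so that the right side is $2\epsilon^2$. ∎

*Proof of Theorem 3.2.* Let $\rho=\epsilon^{2/(d+2)}$. For $v\in\{a,G_i,f\}$, let $v^\circ$ be a piecewise constant interpolant, with mesh $2^j\rho$ on the shell $2^j\le\langle y\rangle<2^{j+1}$ when $2^j\le1/\rho$, and zero on the remaining shells. This takes $\mathcal O(\rho^{-d}\log(1/\rho))$ values, and $|v-v^\circ|\le C\rho\langle y\rangle$.

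Let $X^l$ be $X$ with its jumps smaller than $2^{-l}$ replaced by their mean. Since $\int|x|\,\nu(dx)<\infty$, it consists of a uniformly bounded drift $b^l$ and jumps at rate $\mathcal O(2^l)$. The martingale $X^l-X$ has variance $\mathcal O(2^{-l})$ per unit time.

Put $K_l=\rho^22^l$. If $K_l<1$, let $\tilde X^l=0$. Otherwise build $\tilde X^l$ from $X^l$ as follows. Keep each jump $x$ independently with probability $\min\{1,K_l|x|\}$, and divide it by this probability. Replace the drift by jumps $b^l/K_l$ at the times of an independent Poisson process of rate $K_l$. Then $\tilde X^l$ jumps at rate $\mathcal O(K_l)$, and $\tilde X^l-X^l$ is a martingale with variance $\mathcal O(1/K_l)$ per unit time.

Let $Y^l$ be the Euler scheme of step $2^{-l}$ with increments
$$a^\circ(Y^l)\,\Delta X^l+(a-a^\circ)(Y^l)\,\Delta\tilde X^l .$$
A new value of $a$ is needed only in steps where $\tilde X^l$ jumps. Write $\bar Y^l$ for the value at the preceding grid time. The continuous-time interpolation satisfies
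$$dY^l=a(\bar Y^l)\,dX+a(\bar Y^l)\,d(X^l-X)+(a-a^\circ)(\bar Y^l)\,d(\tilde X^l-X^l).$$
The coefficients are bounded, so $\mathbb E|Y_t^l|^2\le C$ and $\mathbb E|Y_t^l-\bar Y_t^l|^2\le C2^{-l}$. The last two integrals have second moments at most $C2^{-l}$ and $C\rho^2\min\{1,1/K_l\}\le C2^{-l}$. Gronwall's lemma gives $\mathbb E|Y_t^l-Y_t|^2\le C2^{-l}$ for $t\le n$.

Let $\Psi^l=f(Y_n^l)\prod_iG_i(Y_i^l)$, using $f^\circ$ and $G_i^\circ$ instead when $K_l<1$. It is within $C2^{-l/2}$ of $f(Y_n)\prod_iG_i(Y_i)$ in $L^2$. Take $L=\lceil2\log_2(1/\epsilon)\rceil$. For $0\le l\le L$, average $L2^{L-l}$ independent copies of $\Psi^l-\Psi^{l-1}$, where both terms use the same $X$ and $\Psi^{-1}=0$.

The sum of these averages estimates $\zeta_n(f)$ with MSE $\mathcal O(2^{-L})$. Its expected work is $\mathcal O(L^22^L)$. The expected number of new function values is
$$\mathcal O\Big(\sum_lL2^{L-l}K_l\Big)=\mathcal O(L^2\epsilon^{-2}\rho^2)=\mathcal O(L^2\epsilon^{-2d/(d+2)}).$$
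The clipped ratio in the proof of Theorem 3.1 then gives the result for $\eta_n(f)$. ∎
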